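\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\begin{document}
\title{Sharp tail estimates for It\^o integrals\\ with a Malliavin differentiable majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the running supremum of an It\^o integral whose integrand is bounded in $L^2[0,T]$ by a random variable $X$ with $EX^2\le\sigma^2$ and $\|DX\|\le\sqrt c\,X^\alpha$, where $0\le\alpha\le1$. We prove that an explicit level $G(b)$ is reached with probability at most $e^{-b^2/2}$. This improves a theorem of Nguyen Tien Dung at every level, and improves its leading exponential constant when $0<\alpha<1$. We then show that the supremum of this probability over the class is $\exp(-b^2/2-\theta b+o(b))$ as $b\to\infty$, and we identify $\theta$. For $0<\alpha<1$ the constant $\theta$ is given by a variational problem, and the upper estimate does not follow from the law of $X$ alone.
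\end{abstract}

\section{Introduction}
Throughout, $B$ is a standard Brownian motion on $[0,T]$, $(\mathcal F_t)$ is its completed filtration, and all events belong to $\mathcal F_T$. We write $\|\cdot\|$ for the norm of $L^2[0,T]$ and $D$ for the Malliavin derivative. For a progressively measurable $u$ with $E\|u\|^2<\infty$, put
$$M_t=\int_0^tu_sdB_s,\qquad M^*=\sup_{0\le t\le T}M_t.$$
If $\|u\|\le\sigma$ a.s., the classical exponential inequality gives $P(M^*\ge\sigma b)\le e^{-b^2/2}$. Dung \cite{Dung} extended it to unbounded integrands. Given $\alpha\in[0,1]$ and $c,\sigma>0$, he assumes that an adapted, Malliavin differentiable process $\bar u$ satisfies
\begin{equation}\label{HD}
\|u\|\le\|\bar u\|,\qquad E\|\bar u\|^2=\sigma^2,\qquad \int_0^T\!\!\int_0^s|D_r\bar u_s|^2drds\le c\|\bar u\|^{2\alpha}\quad a.s.
\end{equation}
For $r\in\mathbb R$ let
$$\phi(r)=\big(\sigma^{1-\alpha}+(1-\alpha)\sqrt c\,r\big)_+^{\frac1{1-\alpha}}\quad(\alpha<1),\qquad \phi(r)=\sigma e^{\sqrt c\,r}\quad(\alpha=1).$$
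Thus $\phi(0)=\sigma$, and $\phi'=\sqrt c\,\phi^\alpha$ where $\phi>0$. In this notation, Theorem 3.1 of \cite{Dung} reads
\begin{equation}\label{old}
P(M^*>x)\le e^{-x^2/(2\phi(r)^2)}+e^{-r^2/2},\qquad x,r\ge0.
\end{equation}
Balancing the two terms gives $P(M^*>b\phi(b))\le2e^{-b^2/2}$.

How large can the tail really be under (\ref{HD})? We answer this question under the weaker assumption that some random variable $X\in\mathbb D^{1,2}$ satisfies
\begin{equation}\label{H}
\|u\|\le X,\qquad EX^2\le\sigma^2,\qquad\|DX\|\le\sqrt c\,X^\alpha\quad a.s.,
\end{equation}
where $0^0=1$. Put $r_*=\sigma^{1-\alpha}/(\alpha\sqrt c)$, with $r_*=\infty$ if $\alpha=0$, and
\begin{equation}\label{G}
G(b)=b\phi(b)-\int_{b\wedge r_*}^b\Big(\sqrt{r\phi'(r)}-\sqrt{\phi(r)}\Big)^2dr,\qquad b\ge0.
\end{equation}
Theorem \ref{T1} states that (\ref{H}) implies
\begin{equation}\label{new}
P(M^*\ge G(b))\le e^{-b^2/2},\qquad b\ge0.
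\end{equation}
This is smaller than (\ref{old}) at every level, whatever the choice of $r$. The ratio $G(b)/(b\phi(b))$ tends to $2\sqrt{1-\alpha}/(2-\alpha)$, which is less than $1$ for $\alpha>0$.

Let $\cP(x)$ be the supremum of $P(M^*\ge x)$ over all $u$ satisfying (\ref{H}), for fixed $\alpha,c,\sigma$. Our principal result, Theorem \ref{T2}, is the expansion
\begin{equation}\label{exact}
\ln\cP(G(b))=-\frac{b^2}2-\theta b+o(b),\qquad b\to\infty.
\end{equation}
It also holds for the smaller class (\ref{HD}). The constant $\theta>0$ equals $\sqrt c$ if $\alpha=1$ and solves a scalar equation if $\alpha=0$. For $0<\alpha<1$ it is the value of a convex minimization problem, for which we have no closed form. In that range the upper estimate in (\ref{exact}) is false if one only knows that $\|u\|$ is stochastically smaller than $X$; see Remark \ref{law}.

Let us relate this to earlier work. The inequality $\|M_T\|_p\le2\sqrt p\,\|\langle M\rangle_T^{1/2}\|_p$, $p\ge2$, of Davis \cite{Davis} and Carlen and Kr\'ee \cite{CK} also yields tail bounds. For $\alpha=1$, combined with Herbst's argument, it gives another proof of the upper estimate in (\ref{exact}). For $\alpha<1$, optimizing over $p$ misses the leading constant. Extremal problems in which the law of the quadratic variation is prescribed are studied in distribution-constrained optimal stopping \cite{BEES,DZ}. Bayraktar and Lim \cite{BL} obtain tail bounds for bounded or H\"older continuous integrands from adapted transport inequalities.

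Our proofs split a rare event at the successive levels of its conditional probability. This device comes from multilevel splitting \cite{CGR} and is related to the entropy decompositions in \cite{Bal}. It leads to a constrained problem of the type met in time-inhomogeneous branching random walks \cite{FZ}. To find $\theta$ we use F\"ollmer's drift \cite{Fol,Lehec}. The point is that the fluctuations of its energy at all levels must be absorbed by the single variable $X$.

Section \ref{S2} collects the tools from Gaussian analysis. Section \ref{S3} contains the two theorems and their proofs. Section \ref{S4} treats powers of a process and the Cox--Ingersoll--Ross model.

\section{Preliminaries}\label{S2}
We refer to \cite{Nualart} for the space $\mathbb D^{1,2}$, the chain rule, and the derivative of a conditional expectation. The letter $\xi$ denotes a standard normal variable, $\Phi$ its distribution function, and $\|\cdot\|_p$ the norm of $L^p(\Omega)$. The class
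$$\cL=\{Y\in\mathbb D^{1,2}:\|DY\|\le1\ a.s.\}$$
is stable under finite maxima and under limits in $L^2(\Omega)$. Let $Y\in\cL$ be $\mathcal F_t$-measurable, and let $(e_i)$ be the Haar basis of $L^2[0,t]$. Conditioning on the first $n$ Wiener integrals $B(e_i)$ preserves the bound on the derivative. Hence
\begin{equation}\label{cyl}
Y=\lim_{n\to\infty}g_n(B(e_1),\dots,B(e_n))\quad a.s.,\qquad g_n\text{ being $1$-Lipschitz}.
\end{equation}
The next two lemmas are known.

\begin{lem}\label{iso}
Every $Y\in\cL$ has the law of $f(\xi)$ for some nondecreasing $1$-Lipschitz function $f$. An a.s. finite supremum of countably many elements of $\cL$ belongs to $\cL$.
\end{lem}
\begin{proof}
By the Gaussian isoperimetric inequality \cite{Ledoux}, $P(g_n\le y)\ge\Phi(z)$ implies $P(g_n\le y+r)\ge\Phi(z+r)$ for $r\ge0$. So the quantile function of $g_n$, composed with $\Phi$, is $1$-Lipschitz. A subsequential limit gives $f$. In the second assertion the finite maxima have bounded medians. By the first assertion they are bounded in $L^2$, and so they converge in $L^2$.
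\end{proof}

We regard random variables as Borel functions of the path of $B$.

\begin{lem}\label{fol}
Let $Q\ll P$ be a probability measure with density martingale $Z$. There is an adapted process $v$, with $\|v\|<\infty$ $Q$-a.s., such that $\widetilde B=B-\int_0^\cdot v_sds$ is a $Q$-Brownian motion and
\begin{equation}\label{logZ}
\ln Z_t=\int_0^tv_sd\widetilde B_s+\frac12V_t,\qquad V_t:=\int_0^tv_s^2ds.
\end{equation}
If $Y\in\cL$ is $\mathcal F_t$-measurable, then $|Y(B)-Y(\widetilde B)|\le\sqrt{V_t}$ $Q$-a.s.
\end{lem}
\begin{proof}
The first part is Girsanov's theorem for absolutely continuous measures \cite[Chapter VIII]{RY}. The last inequality holds for the approximations in (\ref{cyl}) by Bessel's inequality. It passes to the limit because the $Q$-laws of $B$ and $\widetilde B$ are both absolutely continuous with respect to Wiener measure.
\end{proof}

\section{Main results}\label{S3}
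We start with the splitting of an event. Let $P(A)=e^{-b^2/2}$ with $b>0$, and let $p_t=P(A|\mathcal F_t)$, a continuous martingale. For $0\le a\le b^2$ define
\begin{equation}\label{levels}
\tau_a=\inf\{t:p_t\ge e^{(a-b^2)/2}\}\wedge T,\quad A_a=\{p_{\tau_a}>0\},\quad q(a)=E[\langle M\rangle_{\tau_a}|A].
\end{equation}

\begin{lem}\label{split}
We have $P(A_a)=e^{-a/2}$, and $E[Y|A]=E[Y|A_a]$ for every nonnegative $\mathcal F_{\tau_a}$-measurable $Y$. Moreover, there is $w\in L^2[0,b^2]$ such that
$$E[M_T|A]=\int_0^{b^2}w(s)ds,\qquad\int_0^aw(s)^2ds\le q(a),\quad0\le a\le b^2.$$
\end{lem}
\begin{proof}
If $p$ does not reach the level $e^{(a-b^2)/2}$, then $p_T=\mathbf 1_A=0$. So $A_a$ is the event that this level is reached, the events $A_a$ decrease, $A_{b^2}=A$ a.s., and
$$P(A|\mathcal F_{\tau_a})=p_{\tau_a}=e^{(a-b^2)/2}\mathbf 1_{A_a}.$$
This proves the first two assertions.

Put $L(a)=E[M_{\tau_a}|A]$. Then $L(0)=0$, and $L(b^2)=E[M_T|A]$ by optional stopping. For $a<a'$ and $\lambda\in\mathbb R$ consider
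$$Y=\exp\Big(\lambda(M_{\tau_{a'}}-M_{\tau_a})-\frac{\lambda^2}2(\langle M\rangle_{\tau_{a'}}-\langle M\rangle_{\tau_a})\Big).$$
Since $E[Y|\mathcal F_{\tau_a}]\le1$, we have $E[Y|A]=E[Y|A_{a'}]\le P(A_a)/P(A_{a'})=e^{(a'-a)/2}$. Jensen's inequality and optimization in $\lambda$ give
$$(L(a')-L(a))^2\le(a'-a)(q(a')-q(a)).$$
The function $q$ is finite and nondecreasing. By the Cauchy--Schwarz inequality $L$ is therefore absolutely continuous, and $(L')^2\le q'$ a.e. Take $w=L'$.
\end{proof}

\begin{lem}\label{cvar}
Let $X$ be as in (\ref{H}) and $r\ge0$. If $P(A)=e^{-r^2/2}$, then $E[X^2|A]\le\phi(r)^2$. In particular, $P(X>\phi(s))\le e^{-s^2/2}$ for $s\ge0$.
\end{lem}
\begin{proof}
The case $r=0$ is clear. Replacing $X,\sigma$ by $X+\ep,\sigma+\ep$ and letting $\ep\to0$ at the end, we may assume that $X$ is bounded away from $0$. Then $\phi^{-1}(X)\in\cL$. By Lemma \ref{iso}, $X^2$ has the law of $g(\xi)$, where $g$ is nondecreasing, locally Lipschitz, and $g'\le2\sqrt c\,g^{(1+\alpha)/2}$ a.e. Put
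$$K(z)=E[g(\xi)|\xi>z],\qquad h(z)=E[\xi|\xi>z]=\frac{\Phi'(z)}{1-\Phi(z)}.$$
Then $K'=h(K-g)$ and $h'=h(h-z)>0$. Integration by parts gives
$$K(z)-g(z)=E\Big[\frac{g'(\xi)}{h(\xi)}\,\Big|\,\xi>z\Big],\qquad h(z)-z=E\Big[\frac1{h(\xi)}\,\Big|\,\xi>z\Big].$$
As $g$ is nondecreasing and $1/h$ is decreasing, Chebyshev's association inequality and Jensen's inequality yield $K-g\le2\sqrt c\,K^{(1+\alpha)/2}(h-z)$. This says that $(\phi^{-1}(\sqrt K))'\le h'$. Since $K(-\infty)\le\sigma^2$ and $h(-\infty)=0$, we get $K\le\phi(h)^2$.

Choose $z$ with $P(\xi>z)=P(A)$. Then $E[X^2|A]\le K(z)$. Also $e^{\lambda h(z)}\le E[e^{\lambda\xi}|\xi>z]\le e^{(\lambda^2+r^2)/2}$ for all $\lambda$, so $h(z)\le r$. This proves the first assertion. The second follows by taking $A=\{X>\phi(s)\}$.
\end{proof}

\begin{thm}\label{T1}
Let $\alpha\in[0,1]$ and $c,\sigma>0$, and assume (\ref{H}). Then
$$P\Big(\sup_{0\le t\le T}\int_0^tu_sdB_s\ge G(b)\Big)\le e^{-b^2/2},\qquad b\ge0.$$
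\end{thm}
\begin{proof}
The function $r\phi'(r)/\phi(r)$ increases on $(0,\infty)$ and is less than $1$ exactly when $r<r_*$. For $b>0$ put $r_0=b\wedge r_*$ and
$$w_b(r^2)=\frac{\phi(r_0)}{r_0}\quad(0\le r\le r_0),\qquad w_b(r^2)=\sqrt{\frac{\phi(r)\phi'(r)}r}\quad(r_0<r\le b).$$
This function is continuous. It is nondecreasing because the logarithmic derivative of $\phi\phi'/r$ is $((1+\alpha)r\phi'/\phi-1)/r$. Direct integration gives
\begin{equation}\label{G2}
\int_0^{b^2}w_b=r_0\phi(r_0)+2\int_{r_0}^b\sqrt{r\phi(r)\phi'(r)}\,dr=G(b).
\end{equation}
In particular, $G$ increases strictly from $0$ to $\infty$. Since $\phi(r)/r$ decreases on $(0,r_0]$, we also have $\int_0^aw_b^2\le\phi(\sqrt a)^2$, with equality for $r_0^2\le a\le b^2$.

Let $\nu_b$ be the positive measure with $\nu_b([a,b^2])=1/w_b(a)$ for $0\le a\le b^2$. It is carried by $[r_0^2,b^2]$. For any $w\in L^2[0,b^2]$, integrate $2(w-w_b)\le(w^2-w_b^2)/w_b$ and use Fubini's theorem. The result is
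\begin{equation}\label{dual}
\int_0^{b^2}w\le G(b)-\frac12\int\Big(\phi(\sqrt a)^2-\int_0^aw^2\Big)\nu_b(da).
\end{equation}
Now let $P(A)=e^{-b^2/2}$. Lemmas \ref{split} and \ref{cvar} give $q(a)\le E[X^2|A_a]\le\phi(\sqrt a)^2$, and hence
\begin{equation}\label{rem}
E[M_T|A]\le G(b)-\frac12\int\big(\phi(\sqrt a)^2-q(a)\big)\nu_b(da)\le G(b).
\end{equation}
Finally, let $b'>0$ and suppose that $A=\{M^*\ge G(b')\}$ has positive probability. Optional stopping gives $E[M_T|A]=G(b')>0$. Thus $P(A)=e^{-b^2/2}$ with $b>0$, and (\ref{rem}) forces $b\ge b'$.
\end{proof}

\begin{rem}
Condition (\ref{HD}) implies (\ref{H}) with $X=\|\bar u\|$. Indeed, differentiating $(\ep+\|\bar u\|^2)^{1/2}$ and letting $\ep\to0$ shows that $\|DX\|$ is at most the operator norm of the kernel $D_r\bar u_s$. So the Hilbert--Schmidt norm in (\ref{HD}) may be replaced by the operator norm. To compare the conclusions, let $x=G(b)\le b\phi(b)$. If $r\le b$, the second term of (\ref{old}) is at least $e^{-b^2/2}$. If $r>b$, the first term is.
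\end{rem}

For $\alpha<1$ we shall write
$$k=\frac1{1-\alpha},\qquad\kappa=\Big(\frac{\sqrt c}k\Big)^k,\qquad\rho=\frac{k\sigma^{1/k}}{\sqrt c},\qquad\text{so that }\phi(r)=\kappa(r+\rho)_+^k.$$
By (\ref{G2}), for fixed $z\in\mathbb R$ and $b\to\infty$,
\begin{equation}\label{asy}
G(b-z)=\begin{cases}2\kappa\sqrt k\,b^k\Big(\dfrac b{k+1}+\dfrac{1+\alpha}2\rho-z+o(1)\Big),&\alpha<1,\\[2mm]
(2+o(1))\,\sigma c^{-1/4}\sqrt b\,e^{\sqrt c(b-z)},&\alpha=1.\end{cases}
\end{equation}

\begin{cor}\label{expl}
Assume (\ref{H}) with $\alpha<1$. Then, for $x\ge0$,
\begin{equation}\label{explicit}
P(M^*\ge x)\le\exp\bigg(-\frac12\bigg[\Big(\rho^{k+1}+\frac{(k+1)x}{2\kappa\sqrt k}\Big)^{\frac1{k+1}}-\rho\bigg]^2\bigg).
\end{equation}
If $\alpha=0$, we also have $P(M^*\ge\sigma b+\sqrt c\,b^2)\le e^{-b^2/2}$ for $b\ge0$.
\end{cor}
\begin{proof}
We have $G'=\phi+r\phi'\le2\phi$ for $r<r_*$, and $G'=2\sqrt{r\phi\phi'}\le2\sqrt k\,\phi$ for $r>r_*$. So $G(b)\le2\sqrt k\int_0^b\phi$, which gives (\ref{explicit}). If $\alpha=0$, then $G(b)=b\phi(b)$.
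\end{proof}

We now define the constant $\theta$. Let $W$ be a standard Brownian motion on $[0,1]$ and $U_y=W_{y^2}/y$ for $0<y\le1$. Call a continuous function $f$ on $(0,1]$ \emph{feasible} if
$$E\,\phi\Big(\sup_{0<y\le1}(U_y-f(y))\Big)^2\le\sigma^2.$$
Put
\begin{equation}\label{theta}
\theta=\inf_{f\text{ feasible}}\int f\,d\mu,\qquad\mu=\begin{cases}\frac12\delta_1+\frac{k-1}2y^{k-1}dy,&\alpha<1,\\ \delta_1,&\alpha=1.\end{cases}
\end{equation}
Let $m$ be the unique solution of $E\phi(\xi-m)^2=\sigma^2$. It is positive by Jensen's inequality, and $m=\sqrt c$ if $\alpha=1$. Each $U_y$ is standard normal, so every feasible $f$ satisfies $f\ge m$.

Let $\cA$ consist of the functions $Cy^{-1/2}+f_1(y)$ with $C>0$ and $f_1\in C^1[0,1]$. For $f\in\cA$, the law of the iterated logarithm gives $U_y-f(y)\to-\infty$ as $y\to0$. By Lemma \ref{iso}, $\sup(U-f)$ then has Gaussian tails. For $f=m+\ep+C(y^{-1/2}-1)$ this supremum decreases to $U_1-m-\ep$ as $C\to\infty$, so $f$ is feasible for large $C$. Consequently $0<\theta<\infty$, and
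\begin{equation}\label{ends}
\theta=m/2\quad\text{if }\alpha=0,\qquad\theta=\sqrt c\quad\text{if }\alpha=1.
\end{equation}
In these two cases the infimum may be restricted to $\cA$.

For $\alpha<1$ put $N(Y)=\|(Y+\rho)_+\|_{2k}$. This functional is convex and nondecreasing, and $E\phi(Y)^2\le\sigma^2$ is equivalent to $N(Y)\le\rho$.

\begin{lem}\label{approx}
Let $0<\alpha<1$ and $\ell\in\mathbb R$. Let $f_n\ge0$ be Borel functions on $(0,1]$ such that, for every finite family $(y_j)$ in $(0,1]$ and every $\delta\in(0,1)$,
\begin{equation}\label{fd}
\limsup_nN\big(\max_j(U_{y_j}-f_n(y_j))\big)\le\rho,\qquad\limsup_n\int_{[\delta,1]}f_n\,d\mu\le\ell.
\end{equation}
Then the infimum of $\int f\,d\mu$ over feasible $f\in\cA$ is at most $\ell$. In particular, the infimum in (\ref{theta}) may be restricted to $\cA$.
\end{lem}
\begin{proof}
Fix $\ep\in(0,\rho/6)$. Choose $\delta$ so small that $Y_0=\sup_{y\le2\delta}(U_y-\ep y^{-1/2})$ satisfies $N(Y_0)\le\ep$. Take a $C^1$ partition of unity $\chi_0,\dots,\chi_J$ on $[0,1]$, with no member identically zero, such that $\chi_0$ is supported in $[0,2\delta]$ and the other members are supported in short subintervals of $[\delta,1]$. Let $\omega$ be the largest oscillation of $U$ on these subintervals. We take them so short that $\|\omega\|_{2k}\le\ep$.

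For $j\ge1$ let $\pi_j$ be the probability measure proportional to $\chi_j\mu$, and set
$$\hat f_n(y)=\ep y^{-1/2}+\sum_{j\ge1}\chi_j(y)\int f_n\,d\pi_j,\qquad Y_n=\max_{j\ge1}\int(U-f_n)\,d\pi_j.$$
For large $n$ we have $\hat f_n\in\cA$ and $\int\hat f_n\,d\mu\le\ell+\ep+\ep\int y^{-1/2}d\mu$. Moreover, $\sup(U-\hat f_n)\le\max(Y_0,Y_n+\omega)$. By convexity,
$$N(Y_n)\le\int N\big(\max_j(U_{y_j}-f_n(y_j))\big)\,\pi_1(dy_1)\cdots\pi_J(dy_J).$$
The integrand is at most $N(\max_{[\delta,1]}U)$, so the reverse Fatou lemma gives $\limsup N(Y_n)\le\rho$. Hence $N(\sup(U-\hat f_n))\le\rho+3\ep$ for large $n$.

Fix $C$, independent of $\ep$, with $N(\sup_y(U_y-Cy^{-1/2}))\le\rho/2$. By convexity, $(1-\lambda)\hat f_n+\lambda Cy^{-1/2}$ is feasible for $\lambda=6\ep/\rho$. Its integral is at most $\ell+O(\ep)$, which proves the first assertion. For the second, take a constant sequence.
\end{proof}

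The next lemma produces nearly extremal integrands inside Dung's class.

\begin{lem}\label{constr}
Let $f\in\cA$ be feasible, let $b,\ep>0$, and put $g=f+\ep y^{-1/2}$. Suppose that $w\in L^2[0,1]$ satisfies
\begin{equation}\label{wcon}
\int_0^{y^2}w(t)^2dt\le\phi(by-g(y))^2,\qquad0<y\le1.
\end{equation}
Then there are $u,\bar u$ satisfying (\ref{HD}) such that
\begin{equation}\label{low}
P\Big(M^*\ge b\int_0^1w\Big)\ge C_\ep\,e^{-b^2/2-\ep b},
\end{equation}
where $C_\ep>0$ depends only on $\ep$.
\end{lem}
\begin{proof}
Take $W_t=\sqrt{2/T}\,B_{tT/2}$ and $F=\sup(U-f)$. Then $F\in\cL$ by Lemma \ref{iso}. Choose $z\ge0$ so that $X=\phi(F+z)$ has $EX^2=\sigma^2$. The chain rule gives $\|DX\|\le\sqrt c\,X^\alpha$. Define
$$\tau=\inf\{t>0:W_t<bt-\ep t^{1/4}\}\wedge1,$$
$$u_s=\sqrt{2/T}\,w(2s/T)\mathbf 1_{\{2s/T\le\tau\}},\qquad\bar u_s=\sqrt{2/T}\,X\mathbf 1_{(T/2,T]}(s).$$
The process $\bar u$ is adapted, $\|\bar u\|=X$, and the double integral in (\ref{HD}) equals $\|DX\|^2$. We have $\tau>0$ a.s., and $U_y\ge by-\ep y^{-1/2}$ at $y=\sqrt\tau$. For this $y$,
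$$\|u\|\le\phi(by-g(y))\le\phi(U_y-f(y))\le X.$$
So (\ref{HD}) holds.

Let $\Gamma$ be the set of paths with $|W_t|\le\ep t^{1/4}$ on $[0,1]$ and $\int_0^1w\,dW\ge0$. The first condition has a probability $2C_\ep>0$, because a centered Gaussian measure on $C[0,1]$, here the law of $t^{-1/4}W_t$, charges every centered ball. By symmetry, $P(W\in\Gamma)\ge C_\ep$. If $(W_t-bt)_t\in\Gamma$, then $\tau=1$ and $M_T\ge b\int_0^1w$. By the Cameron--Martin formula this event has probability
$$E\big[\mathbf 1_{\{W\in\Gamma\}}e^{-bW_1-b^2/2}\big]\ge C_\ep e^{-b^2/2-\ep b}.\qedhere$$
\end{proof}

For the upper estimate we need a pathwise consequence of (\ref{H}). Its important feature is that the same variable $F(\widetilde B)$ serves for all times.

\begin{lem}\label{path}
Assume (\ref{H}) with $\alpha<1$, and put
$$F=(X/\kappa)^{1/k}-\rho,\qquad R_t=\big(\langle M\rangle_t^{1/2}/\kappa\big)^{1/k}-\rho.$$
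In the setting of Lemma \ref{fol}, we have $Q$-a.s.
$$R_t\le F(\widetilde B)+\sqrt{V_t},\qquad0\le t\le T.$$
\end{lem}
\begin{proof}
The chain rule, applied to $X+\ep$ with $\ep\to0$, shows that $F\in\cL$. Fix $t$, and put $Y_n=E[e^{-nF}|\mathcal F_t]$ and $F_n=-n^{-1}\ln Y_n$. Since $R_t\le F$ and $R_t$ is $\mathcal F_t$-measurable,
$$-\rho\le R_t\le F_n\le E[F|\mathcal F_t].$$
We have $\|DY_n\|\le nY_n$. Applying the chain rule to $\ln(Y_n+\ep)$ and letting $\ep\to0$, we get $F_n\in\cL$. Lemma \ref{fol} now gives $R_t\le F_n(\widetilde B)+\sqrt{V_t}$.

Since $Ee^{n(F_n-F)}=1$, the Borel--Cantelli lemma shows that $\limsup F_n\le F$ for Wiener almost every path, and hence $Q$-a.s. for the path $\widetilde B$. This proves the inequality for rational $t$. It extends to all $t$ by continuity.
\end{proof}

\begin{thm}\label{T2}
Fix $\alpha\in[0,1]$ and $c,\sigma>0$, and let $\theta$ be given by (\ref{theta}). Let $\cP(x)$ be the supremum of $P(M^*\ge x)$ over all $u$ satisfying (\ref{H}). Then
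$$\ln\cP(G(b))=-\frac{b^2}2-\theta b+o(b),\qquad b\to\infty.$$
The same holds if the supremum is taken over the integrands satisfying (\ref{HD}).
\end{thm}
\begin{proof}
\noindent{\it Step 1: the lower estimate.} Fix a feasible $f\in\cA$ and $\ep>0$. Put $g=f+\ep y^{-1/2}$ and $\psi(y)=by-g(y)$. For large $b$ the function $\psi$ increases, and $\psi(0+)=-\infty$. So we can define $w\ge0$ by equality in (\ref{wcon}). Then
$$x_b:=b\int_0^1w=2b\int_0^1\sqrt{y\,\psi'(y)\,(\phi\phi')(\psi(y))}\,dy.$$
If $\alpha<1$, this becomes
$$x_b=2\kappa\sqrt k\,b^{k+1}\int_0^1y^kH_b(y)\,dy,\qquad H_b=\Big(1+\frac{\rho-g}{by}\Big)_+^{k-\frac12}\Big(1-\frac{g'}b\Big)^{\frac12}.$$
Since $g=O(y^{-1/2})$ and $g'$ is bounded above, $b(H_b-1)\ge-Cy^{-3/2}$ with $C$ independent of $b$. Fatou's lemma and integration by parts give
\begin{align*}
\liminf_{b\to\infty}\,b\int_0^1y^k(H_b-1)\,dy&\ge\int_0^1\Big(\big(k-\tfrac12\big)(\rho-g)y^{k-1}-\tfrac12g'y^k\Big)dy\\
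&=\frac{1+\alpha}2\rho-\int g\,d\mu.
\end{align*}
If $\alpha=1$, the substitution $y=1-s/b$ and Fatou's lemma give
$$x_b\ge(2-o(1))\sigma c^{-1/4}\sqrt b\,e^{\sqrt c(b-g(1))}.$$
In both cases (\ref{asy}) shows that $x_b\ge G(b-\int g\,d\mu-\ep)$ for large $b$. By (\ref{low}),
$$\liminf_{b\to\infty}\frac1b\Big(\ln\cP(G(b))+\frac{b^2}2\Big)\ge-\int g\,d\mu-2\ep,$$
even for the class (\ref{HD}). Let $\ep\to0$ and minimize over $f$.

\smallskip
\noindent{\it Step 2: reduction of the upper estimate.} Fix $\theta'\in(0,\theta)$. It suffices to find $b_0$, depending only on $\alpha,c,\sigma,\theta'$, such that under (\ref{H})
\begin{equation}\label{goal}
E[M_T|A]\le G(b-\theta')\qquad\text{whenever }P(A)=e^{-b^2/2},\ b\ge b_0.
\end{equation}
Indeed, for $A=\{M^*\ge G(b')\}$ with $b'\ge b_0$, Theorem \ref{T1} gives $b\ge b'$, and then (\ref{goal}) gives $b\ge b'+\theta'$.

Suppose first that $\alpha=1$. We use Herbst's argument \cite{Ledoux}. The Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(Y^2)\le2E\|DY\|^2$, applied to $X^{p/2}$, gives $\frac d{dp}\ln\|X\|_p\le c/2$ unless $X=0$. So $\|X\|_p^2\le\sigma^2e^{c(p-2)}$ for $p\ge2$. H\"older's inequality with $p=\sqrt{a/c}$ yields
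$$q(a)\le\|X\|_p^2e^{a/p}\le e^{-2c}\phi(\sqrt a)^2,\qquad4c\le a\le b^2.$$
Take $w$ from Lemma \ref{split}. Applying (\ref{dual}) to $w$ on $[0,4c]$ and to $e^cw\mathbf 1_{[4c,b^2]}$ on $[0,b^2]$, we get $E[M_T|A]\le G(2\sqrt c)+e^{-c}G(b)$. By (\ref{asy}) and (\ref{ends}), this implies (\ref{goal}).

From now on $\alpha<1$. Suppose that (\ref{goal}) fails along a sequence of triples $(u,X,A)$ with $b\to\infty$. All limits below are taken along this sequence. With the notation (\ref{levels}), put
$$\zeta(y)=\frac{\phi(by)^2-\langle M\rangle_{\tau_{b^2y^2}}}{2(\phi\phi')(by)},\qquad f_b(y)=E[\zeta(y)|A]\ge0,\qquad0<y\le1.$$
Let $\mu_b$ be the image of the measure $(\phi\phi')(\sqrt a)\,\nu_b(da)/(2\kappa\sqrt k\,b^k)$ under $a\mapsto\sqrt a/b$. By (\ref{rem}) and (\ref{asy}), $\int f_b\,d\mu_b\le\theta'+o(1)$. The atom of $\mu_b$ at $1$ tends to $1/2$. For $\alpha>0$, the density of $\mu_b$ at $y=r/b\in(r_*/b,1)$ is
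$$\frac{\sqrt{r\phi(r)\phi'(r)}}{4\kappa\sqrt k\,b^{k-1}}\Big(\frac{2k-1}{r+\rho}-\frac1r\Big),$$
which tends to $\frac{k-1}2y^{k-1}$ uniformly on $[\delta,1)$. Hence
\begin{equation}\label{small}
\limsup\int_{[\delta,1]}f_b\,d\mu\le\theta'\qquad\text{for every }\delta\in(0,1).
\end{equation}

\smallskip
\noindent{\it Step 3: a joint constraint on several levels.} Fix $y_1,\dots,y_J\in(0,1]$. Write $\zeta_j=\zeta(y_j)$, $t_j=\tau_{b^2y_j^2}$ and
$$\Xi(z)=N\big(\max_j(U_{y_j}-z_j)\big).$$
The function $\Xi$ is convex, nonincreasing in each variable, and $1$-Lipschitz for the maximum norm. It extends continuously to $[0,\infty]^J$. We claim that, for $z\in[0,\infty]^J$,
\begin{equation}\label{claim}
\Xi(z)>\rho\quad\Longrightarrow\quad P(\zeta_j\le z_j\text{ for all }j\,|\,A)\to0.
\end{equation}
Discarding the infinite coordinates, we may assume that $z$ is finite. Suppose that $A'=A\cap\{\zeta_j\le z_j\text{ for all }j\}$ satisfies $P(A')\ge\eta P(A)$ along a subsequence, with $\eta>0$ fixed. Apply Lemma \ref{fol} to $Q=P(\cdot|A')$. On $A'$ we have, for large $b$,
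$$R_{t_j}\ge(by_j+\rho)\Big(1-\frac{2kz_j}{by_j+\rho}\Big)^{\frac1{2k}}-\rho=by_j-z_j-o(1),$$
with a deterministic error. By Lemma \ref{path},
\begin{equation}\label{Flow}
F(\widetilde B)\ge\max_j\big(by_j-\sqrt{V_{t_j}}-z_j\big)-o(1)\qquad Q\text{-a.s.}
\end{equation}
Next, $Z_t\le p_t/(\eta P(A))$, so $\ln Z_{t_j}\le b^2y_j^2/2+\ln(1/\eta)$. By the Dambis--Dubins--Schwarz theorem, $\int_0^tv\,d\widetilde B=b\,W_{V_t/b^2}$ for a standard Brownian motion $W$ on $[0,\infty)$, defined on an extension of $(\Omega,Q)$. So (\ref{logZ}) gives $V_{t_j}\le b^2s_j$, where
$$s_j=\sup\{s\ge0:s+2W_s/b\le y_j^2+2b^{-2}\ln(1/\eta)\}.$$
The $Q$-law of $F(\widetilde B)$ is the $P$-law of $F$, and $N(F)\le\rho$. Thus (\ref{Flow}) implies
$$\rho\ge N\big(\max_j(b(y_j-\sqrt{s_j})-z_j)\big)-o(1).$$
The right-hand side involves $W$ only through its law, so we may use the same $W$ for all $b$. Almost every path satisfies $|W_s|\le C(1+s)$ for some $C$, and equality holds at $s_j$ in the definition of $s_j$. Therefore $s_j\to y_j^2$ and
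$$b(y_j-\sqrt{s_j})=\frac{2W_{s_j}-2b^{-1}\ln(1/\eta)}{y_j+\sqrt{s_j}}\longrightarrow U_{y_j}\qquad a.s.$$
Fatou's lemma gives $\rho\ge\Xi(z)$. This proves (\ref{claim}).

\smallskip
\noindent{\it Step 4: conclusion.} For $\ep>0$ the set $\{z\in[0,\infty]^J:\Xi(z)\ge\rho+2\ep\}$ is compact. Each of its points $z$ has the neighbourhood $\{z':z'_j\le z_j+\ep\text{ for all }j\}$. By (\ref{claim}), the conditional probability given $A$ that $\zeta^+=(\zeta_j^+)_j$ lies in this neighbourhood tends to $0$. Taking a finite cover, and using that $\Xi$ is bounded on $[0,\infty]^J$, we obtain
$$\limsup E[\Xi(\zeta^+)|A]\le\rho.$$
The negative parts are negligible. Indeed, with $r=by_j$, Lemmas \ref{split} and \ref{cvar} give
$$E[\zeta_j^-|A]\le\frac{e^{r^2/2}E(X^2-\phi(r)^2)_+}{2(\phi\phi')(r)}\le\int_r^\infty\Big(\frac{s+\rho}{r+\rho}\Big)^{2k-1}e^{(r^2-s^2)/2}ds\longrightarrow0.$$
By Jensen's inequality, $\limsup\Xi(f_b(y_1),\dots,f_b(y_J))\le\rho$. This is the first condition in (\ref{fd}).

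If $0<\alpha<1$, then (\ref{small}) and Lemma \ref{approx} give $\theta\le\theta'$. If $\alpha=0$, the choice $J=1$, $y_1=1$ gives $\liminf f_b(1)\ge m$, and (\ref{small}) gives $\theta=m/2\le\theta'$. Both conclusions contradict the choice of $\theta'$. So (\ref{goal}) holds.
\end{proof}

Inverting (\ref{asy}), we can state the result in terms of the level $x$.

\begin{cor}\label{xform}
Let $x\to\infty$.

\noindent(i) If $0\le\alpha<1$ and $z=\big((k+1)x/(2\kappa\sqrt k)\big)^{1/(k+1)}$, then
$$\ln\cP(x)=-\frac{z^2}2+\Big(\frac{1+\alpha}2\rho-\theta\Big)z+o(z).$$
In particular,
$$\lim_{x\to\infty}\frac{\ln\cP(x)}{x^{\frac{2-2\alpha}{2-\alpha}}}=-\frac1{2\big(c(1-\alpha)^2\big)^{\frac1{2-\alpha}}}\bigg(\frac{(2-\alpha)^2}{4(1-\alpha)}\bigg)^{\frac{1-\alpha}{2-\alpha}}.$$
\noindent(ii) If $\alpha=1$, then
$$\ln\cP(x)=-\frac1{2c}\ln^2\bigg(\frac{\sqrt c\,e^c\,x}{2\sigma\sqrt{\ln x}}\bigg)+o(\ln x).$$
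\end{cor}

\begin{rem}
The upper bound in \cite[Remark 3.2]{Dung} is the limit in (i) without its last factor. So that constant is optimal for $\alpha=0$ and for no $\alpha\in(0,1)$. For $\alpha=1$, the coefficient of $\ln x\ln\ln x$ given by (\ref{old}) is $1/c$, while the true one is $1/(2c)$.
\end{rem}

\begin{rem}\label{law}
For $0<\alpha<1$, Theorem \ref{T2} cannot be proved from the law of $X$ alone. First, $\theta>\frac{1+\alpha}2m$. Indeed, by compactness there is $\ep>0$ such that $E\phi(\max(U_y,U_1)-m-\ep)^2>\sigma^2$ for all $y\in[1/4,1/2]$. So a feasible $f$, which is at least $m$ everywhere, exceeds $m+\ep$ either at $1$ or throughout $[1/4,1/2]$. The claim follows since $\mu$ has mass $(1+\alpha)/2$.

Now build $u$ as in Step 1 and Lemma \ref{constr}, but from the infeasible function $f\equiv m$. Then $\|u\|=\phi(\psi(\sqrt\tau))$ and
$$P(\sqrt\tau\ge y)\le P(U_y\ge by-\ep y^{-1/2})=P(\xi-m\ge\psi(y)).$$
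Thus $\|u\|$ is stochastically smaller than $X=\phi(B_T/\sqrt T-m)$, which satisfies the last two conditions in (\ref{H}). The proof of the probability bound (\ref{low}) and the computation in Step 1 did not use feasibility. As $\ep\to0$, they give the lower estimate with $\frac{1+\alpha}2m$ in place of $\theta$.
\end{rem}

Theorem \ref{T2} concerns large levels. We close the section by showing that the whole function $G$ is optimal in the limit of small derivatives. Replacing $c$ by $c/\lambda^2$ changes $\phi(r)$ into $\phi(r/\lambda)$ and $G(b)$ into $\lambda G(b/\lambda)$. Write $\cP_\lambda$ for the corresponding supremum, over either class.

\begin{prop}
For all $\alpha\in[0,1]$ and $c,\sigma,b>0$,
$$\lim_{\lambda\to\infty}\lambda^{-2}\ln\cP_\lambda(\lambda G(b))=-b^2/2.$$
\end{prop}
\begin{proof}
The upper estimate is Theorem \ref{T1}. Fix a feasible $f\in\cA$. Since $\phi^2$ is convex, $f$ remains feasible for $\phi(\cdot/\lambda)$ when $\lambda\ge1$. Let $b'>b$ and
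$$w(t)=(1-\delta)\,b'\,w_{b'}(b'^2t)\mathbf 1_{[\delta,1]}(t),$$
with $\delta>0$ so small that $b'\int_0^1w\ge G(b)$. The integral $\int_0^{y^2}w^2$ vanishes for $y^2\le\delta$ and never exceeds $(1-\delta)^2\phi(b'y)^2$. For large $\lambda$ it is therefore at most $\phi(b'y-g(y)/\lambda)^2$, where $g=f+y^{-1/2}$. Lemma \ref{constr} gives $\cP_\lambda(\lambda G(b))\ge C_1e^{-\lambda^2b'^2/2-\lambda b'}$. Let $\lambda\to\infty$ and then $b'\to b$.
\end{proof}

\section{Applications}\label{S4}
The two applications below show what is gained by replacing (\ref{HD}) with (\ref{H}). We do not claim that the bounds are optimal for these particular processes.

\subsection{Powers of a process}
\begin{prop}\label{power}
Let $k\ge1$, and let $Y\in\mathbb D^{1,2}(L^2[0,T])$ satisfy $|D_rY_s|\le K(s,r)$ for a deterministic kernel $K$. Assume that $K$ maps $L^2[0,T]$ to $L^{2k}[0,T]$ with norm at most $\ell\in(0,\infty)$, and that $\int_0^TE|Y_s|^{2k}ds\le\sigma^2$. If $|u_s|\le|Y_s|^k$, then Theorem \ref{T1} and Corollary \ref{expl} apply with $\alpha=1-1/k$ and $\sqrt c=k\ell$, that is, with $\kappa=\ell^k$ and $\rho=\sigma^{1/k}/\ell$.
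\end{prop}
\begin{proof}
The variable $S=\|Y\|_{L^{2k}[0,T]}$ is the supremum of $\int_0^Tg_j(s)Y_sds$ over a countable family of bounded functions $g_j$ in the dual unit ball. The derivative of each of these integrals has norm at most $\ell$. So $S/\ell\in\cL$ by Lemma \ref{iso}, and $X=S^k$ satisfies (\ref{H}).
\end{proof}

For the Ornstein--Uhlenbeck process $Y_s=\int_0^se^{-(s-r)}dB_r$, Young's inequality allows $\ell=1$ for all $k$ and $T$. In particular, $|u_s|\le|Y_s|$ implies
$$P\big(M^*\ge b\sqrt{T/2}+b^2\big)\le e^{-b^2/2},\qquad b\ge0.$$
Condition (\ref{HD}) with $\bar u=Y$ requires $c$ of order $T$, so the coefficient of $b^2$ obtained from it grows like $\sqrt T$.

\subsection{The Cox--Ingersoll--Ross process}
Let $dS_t=(a-\lambda S_t)dt+\gamma\sqrt{S_t}\,dB_t$, where $S_0,a,\lambda,\gamma$ are positive constants and $2a>\gamma^2$. Put $\Lambda=(e^{\lambda T}-1)/\lambda$.

\begin{prop}
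With $\sigma^2=\gamma^2(S_0\Lambda+a\Lambda^2/2)$, we have
$$P\Big(\sup_{0\le t\le T}e^{\lambda t}(S_t-ES_t)\ge\sigma b+\frac{\gamma^2\Lambda}\pi b^2\Big)\le e^{-b^2/2},\qquad b\ge0.$$
\end{prop}
\begin{proof}
The process inside the supremum is the It\^o integral of $Y_s=\gamma e^{\lambda s}\sqrt{S_s}$, and $E\|Y\|^2=\sigma^2$. By \cite{AE}, $\sqrt{S_s}\in\mathbb D^{1,2}$ and $0\le D_r\sqrt{S_s}\le\frac\gamma2e^{-\lambda(s-r)/2}$ for $r\le s$. So we may take $K(s,r)=\frac{\gamma^2}2e^{\lambda(s+r)/2}\mathbf 1_{\{r\le s\}}$. The change of variable $s\mapsto(e^{\lambda s}-1)/\lambda$ makes $K$ unitarily equivalent to $\gamma^2/2$ times the Volterra operator on $L^2[0,\Lambda]$, whose norm is $2\Lambda/\pi$. Apply Proposition \ref{power} with $k=1$.
\end{proof}

Proposition 4.3 of \cite{Dung} has $\sqrt8$ in place of $\pi$ and an extra factor $2$ on the right.

\end{document}
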